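# One Hidden Node Can Force the Least Common Multiple in the Reconstruction of Poly-Periodic Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Wiener filtering reconstructs a network whose nodes have periods $T_1,\dots,T_n$ by blocking the data at their least common multiple $L$. This article asks how many consecutive time instants must be observed, in the worst case, to determine the resulting graph. The networks are linear, and the incoming links and the noise of each node share one of the periods. If all nodes are measured and the inverse covariance has memory $r$, the answer lies between $D$ and $D+2r$, where $D=\deg\operatorname{lcm}_k(z^{T_k}-1)\le\sum_kT_k$. It is $O(D)$ for rational dynamics of bounded order. If one node is hidden, every method can require at least $L$ instants. We prove this for all periods $T_k\ge14n$, using feedback, non causal links and memory $9n$. We also prove it for all periods with a common divisor of at least $n$, using strictly causal acyclic networks of memory two. When the periods, the memory and the number of nodes are at most $T$, one hidden node raises the required length from $(3/\pi^2+o(1))T^2$ to $e^{(1+o(1))T}$.**

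## I. INTRODUCTION

Converters, rotating machines and sampled controllers often operate on different clocks while belonging to one network. The period of the whole system can then be far longer than that of any component. It is therefore important to know whether the network must be watched for a full period before its structure can be inferred.

Talukdar, Prakash, Materassi and Salapaka [1] extended the Wiener filtering method of [2] to cyclostationary networks. They handle several periods by blocking every signal at the least common multiple $L$. The same blocking is used in later work on exact topology learning and on trees with hidden nodes [3], [4]. Reiter [5] also works at a common period to identify causal effects in periodic models. Gao et al. [6] treat each node at its own period and prove consistency in the infinite sample limit, assuming no hidden confounders and no instantaneous effects. To our knowledge, none of these works determines the observation length that is needed.

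In this article we find how far the length $L$ can be reduced. With all nodes measured, the relevant quantity is the degree $D$ of the least common multiple of the *polynomials* $z^{T_k}-1$. For memoryless networks the required length is exactly $D$. For well conditioned Gaussian networks of finite memory, with edges that are not too weak, we also recover the graph from a single record of polynomial length.

We then show that one hidden white noise source can cancel this improvement, either when the periods are all at least $14n$ or when they share a divisor of at least $n$. A chain of many hidden switches would easily conceal a connection that is made once every $L$ steps. With one hidden node, the switching takes place at measured nodes, whose signals must nevertheless reveal nothing about the connection. We arrange this by making the measured nodes compute the conditional mean of the hidden one.

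Several tools are taken from earlier work. Basu and Subba Rao [7] observed that the inverse covariance operator separates sources of nonstationarity from nodes that only inherit it. For a scalar sum of periodic sequences, the count $D$ belongs to the theory of Fine and Wilf [8] and of Tenneti and Vaidyanathan [9]. Our estimator is an instance of score matching [10], and our hidden node examples use the orthogonality principle of least squares estimation.

Section II collects facts on periodic operators, and Section III describes the networks. Section IV relates Wiener filtering to a finite window. Section V contains the upper bounds and the lower bound for fully measured networks. Section VI gives the constructions with a hidden node, and Section VII concludes.

Notation:

$A'$: transpose of $A$
$\|A\|$, $\|A\|_F$: operator norm and Frobenius norm
$\mathbf 1$: vector of ones
$\otimes$: Kronecker product
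$[a,b]$: the integers from $a$ to $b$

## II. DEFINITIONS

An operator means a bounded linear map between spaces of square summable vector sequences on $\mathbb Z$. Its entries are written $A(t,s)$, and its *diagonals* are the scalar sequences $t\mapsto A_{ij}(t,t+\tau)$.

*Definition 1 (Period, Memory and Order):* An operator $A$ is $T$-periodic if $A(t+T,s+T)=A(t,s)$. It has memory $r$ if $A(t,s)=0$ for $|t-s|>r$. Neither $T$ nor $r$ need be minimal. The order $\operatorname{ord}A$ is the supremum, over $c\in\mathbb Z$, of the ranks of the two blocks
$$A_{+-}=[A(t,s)]_{t>c,\ s\le c},\qquad A_{-+}=[A(t,s)]_{t\le c,\ s>c}.$$

The order is the usual Hankel rank of a time-varying system [11]. It is finite for a periodic operator whose blocked transfer matrix is rational. It is at most $mr$ for an operator of memory $r$ on $m$ signals.

Block multiplication shows that the order is subadditive under sums and products. If $A$ is positive definite with a bounded inverse, then $(A^{-1})_{+-}=-(A_{++})^{-1}A_{+-}(A^{-1})_{--}$. Hence $\operatorname{ord}A^{-1}=\operatorname{ord}A$.

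*Lemma 2.1:* Let $A$ be $P$-periodic with order at most $q$, and let $w$ be supported on times $s\le c$. If $Aw$ vanishes on $[c+1,c+qP]$, then it vanishes at all times $t>c$. The time reversed statement also holds.

*Proof:* The range of $A_{+-}$ has dimension at most $q$. By periodicity it is invariant under the map $v(t)\mapsto v(t+P)$. By the Cayley–Hamilton theorem, its elements satisfy a recursion $v(t+qP)=\sum_{l<q}\alpha_lv(t+lP)$ for $t>c$. ■

*Definition 2 (Poly-Periodic Sequences):* Fix a set of periods $\mathcal T=\{T_1,\dots,T_n\}$. Let $\mathcal V$ be the space of sums $f_1+\dots+f_n$ in which $f_k$ is real and $T_k$-periodic. Put
$$\Omega:=\bigcup_{k=1}^n\{\zeta\in\mathbb C:\zeta^{T_k}=1\},\qquad D:=|\Omega|,\qquad L:=\operatorname{lcm}(T_1,\dots,T_n).$$

Thus $D=\deg\operatorname{lcm}_k(z^{T_k}-1)$ and $\max_kT_k\le D\le\sum_kT_k$.

*Lemma 2.2:* An element of $\mathcal V$ is determined by any $D$ consecutive values. Some nonzero element vanishes on $[1,D-1]$.

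*Proof:* The space $\mathcal V$ consists of the real sequences of the form $\sum_{\zeta\in\Omega}c_\zeta\zeta^t$, so it has dimension $D$. The first claim follows from the Vandermonde determinant, and the second from the dimension. ■

## III. POLY-PERIODIC LINEAR DYNAMIC GRAPHS

*Definition 3 (Network):* A network with periods $\mathcal T$ is a finite system
$$x_j=\sum_{i\ne j}H_{ji}x_i+e_j,\qquad j=1,\dots,m,\tag{1}$$
with the following properties.

- The $e_j$ are independent zero mean Gaussian processes with covariance operators $R_{e_j}$.
- For each $j$ there is a $T\in\mathcal T$ such that $R_{e_j}$ and all the $H_{ji}$ are $T$-periodic, with rational blocked transfer matrices.
- The operators $I-H$ and $R_e=\operatorname{diag}(R_{e_j})$ have bounded inverses.

There is a link from $i$ to $j$ if $H_{ji}\ne0$. Two nodes are *kins* if a link joins them or if they have a common child. The *kin graph* joins all such pairs.

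After blocking by $L$, this is a well-posed and topologically detectable Linear Dynamic Graph in the sense of [1, Definitions 16–18]. Those definitions allow periodic links, loops and non causal filters. As in [4] and [6], a period here belongs to the mechanism that drives a node. The statistics of its output may have period $L$.

Let $R$ be the covariance operator of $x$, and let $B_j$ be the $j$-th block row of $I-H$. Then
$$K:=R^{-1}=\sum_{j=1}^mB_j'R_{e_j}^{-1}B_j.\tag{2}$$

*Definition 4 (Memory and Order of a Network):* The memory and the order of a network are those of $K$.

For example, white noises and links with delays in $[0,r]$ give memory $r$. In general $\operatorname{ord}K\le2\operatorname{ord}H+\operatorname{ord}R_e$. The order is therefore controlled by the individual links and noises, without reference to $L$.

*Lemma 3.1:* Every diagonal of $K$ belongs to $\mathcal V$. If $i\ne j$ and $K_{ij}\ne0$, then $i$ and $j$ are kins.

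*Proof:* Each term of (2) has a period in $\mathcal T$ and involves only one node and its parents. ■

The second statement is the locality property of [1], [2].

## IV. NON CAUSAL WIENER FILTERING AND FINITE WINDOWS

Let $M$ be the set of measured nodes, and let $R_M$ be their covariance operator. The remaining nodes are hidden.

*Definition 5 (Wiener Graph):* The Wiener graph joins distinct nodes $i,j\in M$ if $(R_M^{-1})_{ij}\ne0$.

By [1, Lemma 4.2], this is the graph returned by the algorithm of [1] with block length $L$ and exact statistics. When all nodes are measured, it is a subgraph of the kin graph.

*Definition 6 (Horizon):* The horizon of a class of networks is the least $N$ with the following property. If two networks in the class have the same measured nodes and the same measured covariance on the times $[1,N]$, then they have the same Wiener graph.

Below the horizon, two different graphs produce data with the same distribution. No method can then distinguish them, even from arbitrarily many independent records of that window.

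*Lemma 4.1:* Let $W=[1,N]$, and let $R_{WW}$ and $K_{WW}$ be the restrictions of $R$ and $K$ to these times. If the network has order at most $\nu$, then $K_{WW}-(R_{WW})^{-1}$ has rank at most $2\nu$. If it has memory $r$, the rows of this matrix at times $[r+1,N-r]$ vanish.

*Proof:* By the Schur complement formula, the matrix equals
$$K_{WW^c}(K_{W^cW^c})^{-1}K_{W^cW}.$$
The first factor consists of one block for the past and one for the future, each of rank at most $\nu$. With memory $r$, its rows at times $[r+1,N-r]$ are zero. ■

The next lemma shows that these boundary terms cannot conceal a poly-periodic operator.

*Lemma 4.2:* Let $\Delta$ be an operator of order at most $2\nu$ whose diagonals belong to $\mathcal V$. If its restriction to $[1,(8\nu+1)D]$ has rank at most $4\nu$, then $\Delta=0$.

*Proof:* Write $\Delta=\sum_{\zeta\in\Omega}\Delta_\zeta$, where $\Delta_\zeta(t,s)=\zeta^tG_\zeta(t-s)$. Fix $\zeta$, and let $\sum_{l<D}\alpha_lz^l$ be the polynomial that equals one at $\zeta$ and zero on the rest of $\Omega$. Then
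$$\Delta_\zeta(t,s)=\sum_{l=0}^{D-1}\alpha_l\,\Delta(t+l,s+l).$$
Put $q=2\nu D$. It follows that $\Delta_\zeta$ is bounded and has order at most $q$. Its restriction to $[1,4q+1]$ has rank at most $2q$.

Choose a pair of nodes and remove the factor $\zeta^t$ from the corresponding block of $\Delta_\zeta$. This gives a scalar convolution operator $A$ obeying the same bounds. The interval $[q+1,3q+1]$ has $2q+1$ elements. Hence some nonzero $w$ supported there satisfies $Aw=0$ on $[1,4q+1]$.

Lemma 2.1, applied in both directions with $P=1$, gives $Aw=0$ everywhere. The Fourier transform of $w$ has finitely many zeros, so $A=0$. This holds for every pair of nodes and every $\zeta$. ■

## V. NETWORK RECONSTRUCTION

*Theorem 5.1:* For networks with periods $\mathcal T$, the horizon is at most

(a) $D+2r$, if all nodes are measured and the memory is $r$;

(b) $(8\nu+1)D$, if all nodes are measured and the order is at most $\nu$;

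(c) $(8\nu+1)D$, if hidden nodes are allowed, the order is at most $\nu$ and the links are time-invariant;

(d) $(2\nu+1)L$, if hidden nodes are allowed and the order is at most $\nu$.

*Proof:* Take two networks that agree on the stated window, and mark the second by a tilde. We show that their measured covariances agree at all times.

(a) By Lemma 4.1, every diagonal of $K-\tilde K$ vanishes at $D$ consecutive times. Lemmas 3.1 and 2.2 give $K=\tilde K$.

(b) By Lemmas 3.1 and 4.1, the operator $K-\tilde K$ satisfies the hypotheses of Lemma 4.2.

(c) Here $(I-H)^{-1}$ is time-invariant, so each noise contributes to $R_M$ a term with a period in $\mathcal T$. Also $\operatorname{ord}R_M\le\operatorname{ord}R\le\nu$. Lemma 4.2 therefore applies to $R_M-\tilde R_M$.

(d) The operator $\Delta=R_M-\tilde R_M$ is symmetric and $L$-periodic, with order at most $2\nu$. Apply Lemma 2.1 with $c=P=L$ to its columns at times $s\in[1,L]$. They vanish for all $t\ge1$. Periodicity and symmetry give $\Delta=0$. ■

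The term $D$ cannot be reduced. This remains true for acyclic networks in which no kin edge is lost by cancellation.

*Theorem 5.2:* Let $D\ge2$. There are two fully measured, memoryless, acyclic networks with periods $\mathcal T$ and at most $n+3$ nodes that have the same distribution on $[1,D-1]$ and different kin graphs. In both, the Wiener graph equals the kin graph. In particular, the horizon of fully measured memoryless networks is exactly $D$.

*Proof:* Let $p$ be the least odd integer greater than $n$, so that $p\ge3$. Let $B$ be the lower triangular $p\times p$ matrix with $B_{ll}=l-p/2$ and ones below the diagonal. Every column of $B$ has sum $p/2$. The matrix $U=B-\mathbf 1\mathbf 1'$ is upper triangular. Neither matrix has a zero diagonal entry, because $p$ is odd.

By Lemma 2.2, choose $T_k$-periodic sequences $f_k$ whose sum $F$ is nonzero but vanishes on $[1,D-1]$. Set $f_k=0$ for $n<k\le p$, and let $f=(f_1,\dots,f_p)'$. Add constants with sum zero to $f_1,\dots,f_{p-1}$ so that
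$$(B'f(1))_l\ne0\qquad\text{for all }l<p.\tag{3}$$
This is possible because none of the first $p-1$ columns of $B$ is constant on its first $p-1$ coordinates. Each condition in (3) thus excludes only a proper affine subspace of the choices.

The nodes are a unit white source $x_0$ and the components of $y=(x_1,\dots,x_p)'$. With independent unit white noise $w$, the two networks are
$$By(t)=f(t)x_0(t)+w(t)\qquad\text{and}\qquad Uy(t)=f(t)x_0(t)+w(t).$$
Dividing each row by its diagonal entry puts them in the form (1). Both are acyclic.

Write $\sigma=\mathbf 1'y$. Since $\mathbf 1'By=p\sigma/2$, the quadratic forms of their inverse covariances at time $t$ differ by
$$\|Uy-fx_0\|^2-\|By-fx_0\|^2=-2\sigma\left(\frac{p\sigma}2-Fx_0\right)+p\sigma^2=2F(t)\,\sigma x_0.$$
The distributions therefore agree on $[1,D-1]$.

In both networks $K_{kl}(t,t)=(B'B)_{kl}=p/2$ for $1\le k<l\le p$. In both, $K_{0l}(1,1)\ne0$ for $1\le l<p$, by (3) and $F(1)=0$. Finally, $K_{0p}(t,t)$ equals zero in the first network and $F(t)$ in the second.

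Thus the second Wiener graph is complete, and the first lacks only $\{0,p\}$. In the first network, $x_p$ has no children and $x_0$ is not its parent, so these two nodes are not kins. Lemma 3.1 now identifies both kin graphs. ■

Theorem 5.1 uses the exact covariance on a window. The following steps use only one record $x(1-r),\dots,x(N+r)$ of a fully measured network of memory $r$.

1) Choose a basis of $\mathcal V$, written as $\psi(t)\in\mathbb R^D$, such that $N^{-1}\sum_{t=1}^N\psi(t)\psi(t)'=I$. Let $\bar\psi=N^{-1}\sum_{t=1}^N\psi(t)$.
2) Stack $x(t-r),\dots,x(t+r)$ into a vector $X(t)$ of size $d=m(2r+1)$. Let $b_j$ be the unit vector that selects $x_j(t)$ from $X(t)$.
3) Form $\xi(t)=\psi(t)\otimes X(t)$ and $\hat\Gamma=N^{-1}\sum_{t=1}^N\xi(t)\xi(t)'$.
4) For each node $j$, solve $\hat\Gamma\hat\theta_j=\bar\psi\otimes b_j$.
5) For $i\ne j$, add the edge $\{i,j\}$ if the coordinates of $\hat\theta_j$ belonging to node $i$ have norm greater than $\beta/\sqrt{8D}$. Here $\beta$ is the edge strength specified below.

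*Theorem 5.3:* Consider a fully measured network of memory $r$ with $\|K\|,\|K^{-1}\|\le\kappa$. Suppose that every nonzero block $K_{ij}$, $i\ne j$, has an entry of modulus at least $\beta$. Let $0<\delta<1$ and $\rho=3Dd+\log(4m/\delta)$. There is an absolute constant $C_0$ such that the steps above return the Wiener graph with probability at least $1-\delta$ whenever
$$N\ge C_0\,\kappa^6\,(r+1+\beta^{-2})\,D\rho.\tag{4}$$

*Proof:* We use two published inequalities. If the frequencies $\omega_k$ are $\eta$-separated modulo one, the inequality of Montgomery and Vaughan [12] gives
$$\sum_{t=1}^N\Big|\sum_kc_ke^{2\pi\iota\omega_kt}\Big|^2\ge(N-\eta^{-1})\sum_k|c_k|^2.$$
If $g$ is a standard Gaussian vector and $S$ is a real square matrix, the Hanson–Wright inequality [13] gives
$$|g'Sg-\operatorname{tr}S|\le C_1(\|S\|_F\sqrt\rho+\|S\|\rho)$$
with probability at least $1-2e^{-\rho}$, where $C_1$ is absolute.

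The frequencies of $\Omega$ have denominators at most $D$, so they are $D^{-2}$-separated. Since $N\ge2D^2$, the first inequality and Cauchy–Schwarz give $f(t)^2\le(2D/N)\sum_{s=1}^Nf(s)^2$ for all $f\in\mathcal V$. Hence
$$\|\psi(t)\|^2\le2D\qquad\text{for every }t\in\mathbb Z.\tag{5}$$

For $v\in\mathbb R^{Dd}$, let $Z_v$ be the matrix that maps the record to $(v'\xi(t))_{t=1}^N$. Put $\mu^2=2D(2r+1)$. Orthonormality and (5) give
$$\|Z_v\|_F^2=N\|v\|^2,\qquad\|Z_v\|\le\mu\|v\|.$$
In particular, all eigenvalues of $\Gamma:=E\hat\Gamma$ are at least $1/\kappa$.

By Lemma 3.1 there is a vector $\theta_j$ with $\theta_j'\xi(t)=(Kx)_j(t)$ for all $t$. It satisfies $\|Z_{\theta_j}\|\le\kappa$. Since $RK=I$, we have $E[X(t)(Kx)_j(t)]=b_j$. Therefore $\Gamma\theta_j=\bar\psi\otimes b_j$.

For a unit vector $v$ and any $w$, the variable $v'\hat\Gamma w$ has the form $g'Sg$ with
$$\|S\|_F\le\kappa\|Z_w\|/\sqrt N,\qquad\|S\|\le\kappa\mu\|Z_w\|/N.$$
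Since $N\ge\mu^2\rho$, it is within $2C_1\kappa\|Z_w\|\sqrt{\rho/N}$ of its mean with probability at least $1-2e^{-\rho}$.

Let $v$ range over a $1/4$-net of the unit sphere with at most $9^{Dd}$ points, and take $w\in\{v,\theta_1,\dots,\theta_m\}$. A union bound shows that, with probability at least $1-\delta$,
$$\|\hat\Gamma-\Gamma\|\le4C_1\kappa\mu\sqrt{\rho/N},\qquad\max_j\|(\hat\Gamma-\Gamma)\theta_j\|\le4C_1\kappa^2\sqrt{\rho/N}.$$
For large $C_0$, the first bound is at most $1/(2\kappa)$. Then
$$\|\hat\theta_j-\theta_j\|=\|\hat\Gamma^{-1}(\hat\Gamma-\Gamma)\theta_j\|\le8C_1\kappa^3\sqrt{\rho/N}<\beta/\sqrt{8D}.$$
The coordinates of $\theta_j$ belonging to node $i$ vanish if $K_{ji}=0$. Otherwise their norm is at least $\beta/\sqrt{2D}$, by (5). Step 5 separates these cases. ■

If only an upper bound $T$ on the periods is known, one may take $\mathcal T=[1,T]$. Then $D\le T^2$, and the periods need not be estimated.

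## VI. RESULTS FOR NETWORKS WITH A HIDDEN NODE

### A. Periods Without Divisibility Assumptions

*Theorem 6.1:* Suppose that $T_k\ge14n$ for every $k$. There are two networks with periods $\mathcal T$, each with $n+4$ measured nodes and one hidden node, such that the following hold.

(a) The hidden node is unit white noise and has no parents.

(b) The memory is $9n$, the order is $O(n)$, and $\|K\|$ and $\|K^{-1}\|$ are bounded by a fixed polynomial in $n$.

(c) The measured processes have the same distribution on $[1,L-1]$.

(d) A pair $\{a,b\}$ is an edge of exactly one of the two Wiener graphs. In that network, the Wiener filter from $a$ to $b$ has a coefficient of at least $6/13$.

We first build two intervals that periodic sets can cover in only one way. For $k=1,\dots,n$ define
$$A_k=\{1-k,\ k\}\cup\{7n-2k+1,\ 7n+2k-1\},\qquad G_k=A_k+T_k\mathbb Z.$$
Thus $G_k$ consists of *short pairs*, with difference $2k-1$, and *long pairs*, with difference $4k-2$. Also define
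$$G_0=\{7n+2l:|l|<n\}+T_1\mathbb Z,\qquad G=\bigcup_{k=0}^nG_k,$$
$$S_1=[1-n,n],\qquad S_2=[5n+1,9n-1].$$

*Lemma 6.1:* Let $s\in T_1\mathbb Z$.

(i) Neither $s+[n+1,5n]$ nor $s+[9n,13n-1]$ is contained in $G$.

(ii) For each $l\in\{1,2\}$, we have $s+S_l\subset G$ if and only if $L$ divides $s$.

(iii) If $L$ divides $s$, each element of $s+S_l$ lies in exactly one $G_k$, and the two integers adjacent to $s+S_l$ lie in none.

*Proof:* For $k\ge1$, elements of different pairs of $G_k$ are more than $4n$ apart. An interval of at most $4n$ integers therefore meets at most one pair of each such $G_k$. Each interval in (i) has $4n$ elements and misses $G_0$, so it contains at most $2n$ elements of $G$. This proves (i).

Suppose that $s+S_1\subset G$. This interval has $2n$ elements and misses $G_0$. It must be partitioned into $n$ complete pairs, one from each $G_k$.

We identify these pairs in the order $k=n,n-1,\dots,1$. At stage $k$, the uncovered set is $s+[1-k,k]$, of diameter $2k-1$. A long pair of $G_k$ does not fit. The pair is therefore short and equals $s+\{1-k,k\}$, which forces $T_k\mid s$. Hence $L\mid s$.

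Suppose next that $s+S_2\subset G$. The elements not covered by $G_0$ are
$$s+7n+\{\pm1,\pm3,\dots,\pm(2n-1)\}.$$
Again they are partitioned into one pair from each $G_k$. Their differences are even, so all these pairs are long. At stage $k$ the uncovered set has diameter $4k-2$, so the pair consists of its two endpoints. This forces $T_k\mid s$ for every $k$.

Conversely, if $L\mid s$, periodicity reduces the claims to $s=0$. There the covering and (iii) follow directly from the definitions. ■

Regard $t\in G_k$ as an edge joining the time instants $t$ and $t+1$. Let $\Lambda_k$ be the Laplacian of these edges, so that
$$v'\Lambda_kv=\sum_{t\in G_k}(v(t+1)-v(t))^2.$$
Put $\lambda=n+3$ and $\gamma=\lambda(4n)^3$, and define
$$J_k=I+\gamma\Lambda_k,\qquad Q=2I+\sum_{k=0}^nJ_k=\lambda I+\gamma\sum_{k=0}^n\Lambda_k.$$

Let the hidden node $h$ be unit white noise. Introduce measured nodes $u,y_0,\dots,y_n$ by
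$$y_k=J_k(h-u)+e_k,\qquad u=\frac12\Big(h+\sum_{k=0}^ny_k\Big)+e_u,\tag{6}$$
where $R_{e_k}=J_k$ and $R_{e_u}=I/4$. Each equation has a period in $\mathcal T$.

*Lemma 6.2:* The system (6) is well-posed. The process $\varepsilon:=h-u$ has covariance $Q^{-1}$ and is independent of $(u,y_0,\dots,y_n)$.

*Proof:* Eliminating the $y_k$ gives
$$Q\varepsilon=h-2e_u-\sum_ke_k.\tag{7}$$
Since $\|Q^{-1}\|\le1$, this determines $\varepsilon$, and then $u$ and the $y_k$, as bounded linear functions of the noises.

The right side of (7) has covariance $2I+\sum_kJ_k=Q$. Consequently
$$E[\varepsilon\varepsilon']=Q^{-1},\qquad E[h\varepsilon']=Q^{-1},\qquad E[e_k\varepsilon']=-J_kQ^{-1}.$$
Using $u=h-\varepsilon$ and $y_k=J_k\varepsilon+e_k$, we obtain $E[u\varepsilon']=E[y_k\varepsilon']=0$. The processes are jointly Gaussian, so independence follows. ■

*Proof of Theorem 6.1:* The operator $Q^{-1}$ is block diagonal over the connected components of the graph on $\mathbb Z$ with edge set $G$. For $s\in T_1\mathbb Z$, consider the segments
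$$s+[1-n,n+1]\qquad\text{and}\qquad s+[5n+1,9n].$$
By Lemma 6.1(i), no component meets two different segments. By (ii), the endpoints of a segment are connected if and only if $L\mid s$. In that case (iii) shows that the segment is a whole component, namely a simple path with $\ell\le4n$ vertices.

The nonzero Laplacian eigenvalues of this path are at least $4\sin^2(\pi/(2\ell))\ge4/\ell^2$. On the path, every entry of $Q^{-1}$ therefore differs from $1/(\lambda\ell)$ by at most $\ell^2/(4\gamma)\le1/(4\lambda\ell)$. Thus, for any two of its vertices $t_1,t_2$,
$$\frac3{4\lambda\ell}\le Q^{-1}(t_1,t_2)\le\frac5{4\lambda\ell}.\tag{8}$$

Put $c_1=Q^{-1}(1-n,n+1)$ and $c_2=Q^{-1}(5n+1,9n)$. Both are positive. Add measured nodes $a$ and $b$ with unit white noises $e_a$ and $e_b$. At times $s\in T_1\mathbb Z$, set
$$a(s)=\frac{\varepsilon(s+1-n)}{\sqrt{c_1}}+\frac{\varepsilon(s+5n+1)}{\sqrt{c_2}}+e_a(s),$$
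$$b(s)=\frac{\varepsilon(s+n+1)}{\sqrt{c_1}}\pm\frac{\varepsilon(s+9n)}{\sqrt{c_2}}+e_b(s).$$
At other times, $a$ and $b$ equal their noises. These equations describe $T_1$-periodic links from $h$ and $u$. The two signs define the two networks.

By Lemma 6.2, the process $(a,b)$ is independent of the other measured nodes, whose distribution does not depend on the sign. The separation of the segments shows that the vectors $(a(t),b(t))$ are independent over time. It also shows that their variances do not depend on the sign. Finally,
$$E[a(t)b(t)]=\begin{cases}1\pm1,&L\mid t,\\0,&\text{otherwise.}\end{cases}$$
This proves (c).

With the minus sign, $a$ and $b$ are isolated in the Wiener graph. With the plus sign, the coefficient of $a(0)$ in the Wiener estimate of $b(0)$ is $2/\operatorname{Var}a(0)$. By (8), $\operatorname{Var}a(0)\le1+2\cdot\frac53=\frac{13}3$. This proves (d).

It remains to check (b). The equation of $y_k$ contributes the blocks $\pm J_k$, $\pm I$ and $J_k^{-1}$ to (2). Each component of $G_k$ has at most two edges, so these blocks have memory two. The equations of $a$ and $b$ each involve times at most $9n$ apart. This gives the memory bound.

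There are $O(n)$ links and noise covariances, each of order at most one, so the order of the network is $O(n)$. By (8) and $\|\Lambda_k\|\le4$, the norms of $H$, $R_e$ and $R_e^{-1}$ are polynomially bounded in $n$. By (7), so is the norm of $(I-H)^{-1}$. ■

The two networks above have the same links and differ in one sign. With a second hidden node, even connectivity cannot be decided.

*Corollary 6.1:* Suppose that all $T_k\ge14n$. There are two networks with periods $\mathcal T$, memory $9n$ and two hidden nodes whose measured distributions agree on $[1,L-1]$. In the first, $a$ and $b$ are adjacent in the Wiener graph. In the second, they belong to different connected components of the network.

*Proof:* Take two independent copies of (6) and use the plus sign for $b$. In the first network, attach $a$ and $b$ to the same copy. In the second, attach them to different copies. The preceding covariance calculation applies. ■

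*Corollary 6.2:* Consider networks whose periods, memory and number of nodes are all at most $T$. As $T\to\infty$, the horizon is
$$\Big(\frac3{\pi^2}+o(1)\Big)T^2\quad\text{if all nodes are measured,}\qquad e^{(1+o(1))T}\quad\text{if one node may be hidden.}$$

*Proof:* For $\mathcal T=[1,T]$ we have $D=\sum_{q\le T}\varphi(q)=(3/\pi^2+o(1))T^2$, where $\varphi$ is Euler's function. Keeping only the periods greater than $T/2$ leaves $\Omega$ unchanged, and then $n+3\le T$ for large $T$. Theorems 5.1(a) and 5.2 give the first claim.

The order is at most $T^2$, and $\operatorname{lcm}(1,\dots,T)=e^{(1+o(1))T}$ by the prime number theorem. Theorem 5.1(d) gives the second upper bound.

For the lower bound, let $\pi(T)$ be the number of primes up to $T$, and take as periods the primes in $[14\pi(T),T]$. Their number is $n\le\pi(T)=o(T)$, and their product is $e^{(1+o(1))T}$. Theorem 6.1 applies. ■

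### B. Strictly Causal Acyclic Networks

The system (6) has feedback and non causal links. Neither is needed if the periods share a large enough divisor.

*Theorem 6.2:* Suppose that $T_1,\dots,T_n$ have a common divisor $P\ge n$. There are two acyclic networks with periods $\mathcal T$, white noises and link delays of one or two samples, each with $n+2$ measured nodes and one hidden source, such that the following hold.

(a) The measured processes have the same distribution on $[1,L+n]$.

(b) In the second network, a measured node $z$ has no links.

(c) In the first network, $z$ is not isolated in the Wiener graph. The correlation coefficient between a sample of $z$ and a sample of another measured node can be made arbitrarily close to one.

*Proof:* Let $h$ be hidden unit white noise, and let $y_0,\dots,y_n,z$ be measured. Fix $0<\alpha<1$. For each $s\in P\mathbb Z$, write $Y_k=y_k(s+k)$ for $0\le k\le n$. For $k\ge1$, write
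$$h_k=h(s+k-1),\qquad\varepsilon_k=h_k-Y_k.$$
Let $g_k=1$ if $T_k\mid s$, and $g_k=0$ otherwise.

In the first network, $\varepsilon_0:=Y_0$ is pure noise of variance $1-\alpha$. The other equations are
$$Y_k=\alpha h_k-\alpha g_k\varepsilon_{k-1}+w_k,\qquad\operatorname{Var}w_k=\alpha(1-\alpha)(1-\alpha g_k),$$
$$z(s+n+1)=\varepsilon_n+w,\qquad\operatorname{Var}w=(1-\alpha)^2.$$
All remaining samples are independent unit noises. The equation of $y_k$ is $T_k$-periodic for $k\ge1$, and those of $y_0$ and $z$ are $P$-periodic. Since $P\ge n$, different values of $s$ use disjoint samples of $h$ and give independent groups of variables.

Suppose that $\operatorname{Var}\varepsilon_{k-1}=1-\alpha$. The variables $h_k$, $\varepsilon_{k-1}$ and $w_k$ are independent, so
$$\operatorname{Var}Y_k=\alpha^2+\alpha^2g_k(1-\alpha)+\alpha(1-\alpha)(1-\alpha g_k)=\alpha=E[h_kY_k].$$
Hence $E[\varepsilon_kY_k]=0$ and $\operatorname{Var}\varepsilon_k=1-\alpha$. By induction, both hold for all $k\ge1$.

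Moreover, $\varepsilon_k=(1-\alpha)h_k+\alpha g_k\varepsilon_{k-1}-w_k$. Thus $E[\varepsilon_kY_l]=\alpha g_kE[\varepsilon_{k-1}Y_l]$ for $l<k$. It follows that
$$E[\varepsilon_nY_l]=0\quad(1\le l\le n),\qquad E[\varepsilon_nY_0]=\alpha^n(1-\alpha)\prod_{k=1}^ng_k.$$

The only correlations between a sample of $z$ and another measured sample are therefore those between $z(s+n+1)$ and $y_0(s)$ with $L\mid s$. Their correlation coefficient is $\alpha^n/\sqrt{2-\alpha}$, which tends to one as $\alpha\to1$. If $z$ were isolated in the Wiener graph, then $R_M^{-1}$, and hence $R_M$, would be block diagonal with respect to $z$. This proves (c).

For the second network, delete the links into $z$ and increase $\operatorname{Var}w$ by $1-\alpha$. Only the correlations just listed change. None of these pairs lies entirely in $[1,L+n]$, which proves (a). ■

For example, the periods $44,52,68,76$ give $D=228$ and $L=184{,}756$. For memory two, a window of $232$ instants determines the Wiener graph of every fully measured network. With one hidden source, a window of $184{,}760$ instants may not reveal whether a node is connected at all.

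## VII. CONCLUSIONS

For fully measured networks of bounded memory or order, the observation length needed to determine the Wiener graph is governed by $D=\deg\operatorname{lcm}_k(z^{T_k}-1)$. This can be far smaller than the block length $L$ of [1]. With periodic links and one hidden node, the full length $L$ is necessary under the hypotheses of Theorem 6.1 or Theorem 6.2. By Theorem 5.1(c), periodic noise alone cannot produce this increase.

The lower bounds concern the worst case and use tuned gains, so they make no claim about generic parameters. We have not determined the horizon for strictly causal networks with one hidden node and pairwise coprime periods.
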